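# ONE NEARBY SEED SUFFICES: A SHORT PROOF FOR LOCAL-GLOBAL SHORTEST PATH ALGORITHMS ON RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local-global algorithms estimate the distance between two nodes from their distances to random seed sets. Anonymous (n.d.) gave an average-case guarantee for these algorithms: on sparse Erdős–Rényi graphs, $\omega(n^{1-\varepsilon})$ sampling rounds yield a $(1-\varepsilon)$-factor lower bound and a $(1+\varepsilon)$-factor upper bound for most connected pairs. We give a short proof of both statements under the original hypothesis. A single seed near one endpoint certifies both bounds. The required estimates are derived directly from the binomial law of breadth-first search, with no branching process limit theorem, Chernoff bound or estimate on the size of neighborhood intersections. The proof uses only the seed sets of size one, so it also removes a factor of $\log n$ from the embedding dimension.

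## 1 INTRODUCTION

Distance queries on large networks are often answered from sketches. Each node stores its distances to some seed sets, and the triangle inequality turns two sketches into lower and upper bounds on a distance. The construction goes back to Bourgain (1985). On arbitrary graphs, sketches of dimension of order $n^{1/c}\log n$ give distortion $2c-1$ for integers $c\ge2$ (Matoušek, 1996; Das Sarma et al., 2010).

Random graphs allow a better tradeoff. The main result of Anonymous (n.d., Theorems 3.2 and 3.4) is that $R=\omega(n^{1-\varepsilon})$ sampling rounds give distortion $1\pm\varepsilon$ on supercritical Erdős–Rényi (ER) graphs. The argument couples neighborhoods to a branching process, applies a limit theorem for its growth, and extends that growth by concentration inequalities. It then estimates the intersection of two large neighborhoods, imports a theorem on typical distances, and analyzes the multiscale sampling separately for each bound.

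Le et al. (2025) follow this route for more general seed set sizes, and Le et al. (2026) extend it to inhomogeneous random graphs. The growth estimates on this route are accurate up to factors of $n^{o(1)}$, and both of these works assume an extra factor $n^{\varsigma}$, $\varsigma>0$, in the number of rounds.

**Theoretical contributions.** We prove the two bounds together, allowing $R/n^{1-\varepsilon}$ to diverge arbitrarily slowly. There are two simplifications. First, we use a seed close to one endpoint and show, by the Cauchy–Schwarz inequality, that its distance to the other endpoint is typical. This removes the intersection estimate and both multiscale calculations. Second, one Laplace transform inequality, proved by iterating a contraction, replaces the coupling, the limit theorem and the concentration argument. The same inequality gives the estimate on typical distances, so we do not need to import it.

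Several ingredients have precedents. Using a landmark near an endpoint is central to the distance oracles of Thorup and Zwick (2005) and to the beacon-based triangulation of Kleinberg et al. (2009). Tightness of typical distances is known (van den Esker et al., 2008; see also Riordan and Wormald, 2010), and our derivation uses the standard device of growing two neighborhoods to size about $\sqrt n$. Iterating generating functions is classical (Athreya and Ney, 1972), and our reciprocal change of variable is in the spirit of fractional linear bounds for branching processes (Agresti, 1974).

**Notation.** Graphs $G=(V,E)$ are undirected and unweighted, with $|V|=n$ and shortest path distance $d$. We write $u\leftrightarrow v$ if $d(u,v)<\infty$, and set
$$N_k(u)=\{v:d(u,v)\le k\},\qquad \partial N_k(u)=\{v:d(u,v)=k\}.$$
The expression $\mathbb E[X;A]$ means $\mathbb E[X\mathbf 1_A]$. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the parameter $\lambda$ of the random graph, and $n$ is taken sufficiently large.

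## 2 SHORTEST PATHS AND THE LOCAL-GLOBAL ALGORITHM

### 2.1 Lower and upper bounds from seed sets

We study the following algorithm, which Anonymous (n.d.) adapted from Das Sarma et al. (2010).

> **Algorithm 1: Local-global algorithm**
>
> **Input:** A graph $G$, a number of rounds $R$, and seed set sizes $|S_0|=1,|S_1|,\dots,|S_r|$.
>
> **Local step.** In each of $R$ independent rounds, sample sets $S_0,\dots,S_r$ of uniform random nodes. For every sampled set $S$ and node $u$, store $d(u,S)=\min_{s\in S}d(u,s)$ and a seed $\sigma_u(S)$ attaining the minimum.
>
> **Global step.** For $u\leftrightarrow v$, let $S$ range over the sampled sets that meet their component, and return
> $$\hat d(u,v)=\max_S|d(u,S)-d(v,S)|,\qquad \tilde d(u,v)=\min_{S:\,\sigma_u(S)=\sigma_v(S)}\big(d(u,S)+d(v,S)\big).$$

An empty maximum is $0$ and an empty minimum is $\infty$. The embedding dimension is $D=R(r+1)$. By the triangle inequality, $\hat d\le d\le\tilde d$.

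### 2.2 The distortion certified by one seed

Let $\{s_j\}$ be the set $S_0$ of round $j$, so that $s_1,\dots,s_R$ are independent uniform nodes. For a singleton, the condition $\sigma_u(S)=\sigma_v(S)$ is automatic. Hence every $s_j$ in the component of $u$ and $v$ satisfies
$$d(s_j,v)-d(s_j,u)\le\hat d(u,v)\le\tilde d(u,v)\le d(s_j,v)+d(s_j,u).\tag{1}$$
We use no further property of the algorithm.

## 3 LOWER AND UPPER BOUND DISTORTIONS ON ERDŐS–RÉNYI GRAPHS

Fix $\lambda>1$ and let $G\sim\mathrm{ER}_n(\lambda/n)$, meaning that edges are present independently with probability $p=\lambda/n$. Let $u_1,u_2$ be independent uniform nodes, independent of $G$ and of the seeds. Put
$$L=\log_\lambda n.$$
We quote one classical result, only in order to pass to probabilities conditional on $u_1\leftrightarrow u_2$.

**Theorem 3.1** (Erdős and Rényi, 1960; see van der Hofstad, 2017, Theorem 4.8)**.** *There is $c=c(\lambda)>0$ such that w.h.p. $G$ has a component with at least $cn$ nodes. In particular, $\mathbb P(u_1\leftrightarrow u_2)\ge c^2-o(1)$.*

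### 3.1 Both distortion bounds

**Theorem 3.2.** *Fix $\varepsilon\in(0,1)$. Run Algorithm 1 on $G$ with $R=\omega(n^{1-\varepsilon})$, any $r\ge0$, and any seed set sizes with $|S_0|=1$. Conditionally on $u_1\leftrightarrow u_2$, w.h.p.*
$$(1-\varepsilon)\,d(u_1,u_2)\le\hat d(u_1,u_2)\le\tilde d(u_1,u_2)\le(1+\varepsilon)\,d(u_1,u_2).\tag{2}$$
*More precisely, the failure probability is $O\big((n^{1-\varepsilon}/R)^{1/32}+n^{-\varepsilon/24}\big)$.*

With $|S_i|=2^i$, the choices $r=\lfloor\frac{\varepsilon}{2}\log_2n\rfloor$ and $r=\lfloor\frac{1-\varepsilon}{2}\log_2n\rfloor$ give Theorems 3.2 and 3.4 of Anonymous (n.d.), respectively. The choice $r=0$ shows that any dimension $D=\omega(n^{1-\varepsilon})$ suffices.

The proofs in that work also condition on $u_1\leftrightarrow u_2$. The conditioning can be dropped if the algorithm reports $\infty$ whenever no $s_j$ is at finite distance from both nodes. This report is always correct for a disconnected pair, and for a connected pair our proof finds such a seed w.h.p.

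**Idea of the proof.** Some seed $s$ lies at a distance $a$ slightly below $\varepsilon L$ from $u_1$. In a general metric, (1) would give an error of up to $2a$, which is twice what we can afford. In the random graph, however, both $d(u_1,u_2)$ and $d(s,u_2)$ are close to $L$, so the error is only about $a$. The choice of $s$ depends on the graph, but the resulting bias is controlled by $|N_a(s)|$, for which a second moment bound is enough. Appendix A gives the full argument, using the two estimates below.

### 3.2 Neighborhoods and typical distances

The first estimate says that neighborhoods are rarely too large and that nonempty boundaries are rarely too small.

**Lemma 3.3.** *For every node $u$, integer $k\ge0$ and real $m>0$,*
$$\mathbb E\big[|N_k(u)|^2\big]=O(\lambda^{2k}),\tag{3}$$
$$\mathbb E\big[e^{-|\partial N_k(u)|/m};\ \partial N_k(u)\ne\varnothing\big]\le\frac m{\lambda^k}+O\Big(\frac{\lambda^k}n\Big).\tag{4}$$

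*Proof.* See Appendix B.

By averaging, the lemma also holds for a random node independent of $G$. Call a pair $(u,v)$ *$t$-atypical* if $u\leftrightarrow v$ and $|d(u,v)-L|>t$.

**Proposition 3.4.** *For $1\le t\le L/2$, the pair $(u_1,u_2)$ is $t$-atypical with probability $O(\lambda^{-t/2})$.*

*Proof.* See Appendix C.

## 4 CONCLUSION

On sparse ER graphs, the lower and upper bound guarantees have a common cause. Replacing one endpoint by a nearby seed barely changes the distance to the other endpoint, so both estimators err by at most about the distance to that seed.

**Limitations and future work.** Our proof concerns ER graphs of fixed mean degree and does not recover the inhomogeneous results of Le et al. (2026). Appendix A uses the graph model only through the estimates stated in Section 3, so analogues of those estimates would extend it to other models. We have not determined whether larger seed sets allow fewer rounds.

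## REFERENCES

Alan Agresti. Bounds on the extinction time distribution of a branching process. *Advances in Applied Probability*, 6(2):322–335, 1974.

Anonymous. Local-global shortest path algorithms on random graphs, enhanced with GNNs. Manuscript under double-blind review, n.d.

Krishna B. Athreya and Peter E. Ney. *Branching Processes*. Springer, 1972.

Jean Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52:46–52, 1985.

Atish Das Sarma, Sreenivas Gollapudi, Marc Najork, and Rina Panigrahy. A sketch-based distance oracle for web-scale graphs. In *Web Search and Data Mining*, 2010.

Paul Erdős and Alfréd Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hung. Acad. Sci.*, 5:17–61, 1960.

Henri van den Esker, Remco van der Hofstad, and Gerard Hooghiemstra. Universality for the distance in finite variance random graphs. *Journal of Statistical Physics*, 133:169–202, 2008. Extended version: arXiv:math/0605414.

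Remco van der Hofstad. *Random Graphs and Complex Networks*, volume I. Cambridge University Press, 2017.

Jon Kleinberg, Aleksandrs Slivkins, and Tom Wexler. Triangulation and embedding using small sets of beacons. *Journal of the ACM*, 56(6), 2009.

My Le, Luana Ruiz, and Souvik Dhara. Landmark-based node representations for shortest path distance approximations in random graphs. arXiv:2504.08216, 2025.

My Le, Luana Ruiz, and Souvik Dhara. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074, 2026.

Jiří Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel Journal of Mathematics*, 93:333–344, 1996.

Oliver Riordan and Nicholas Wormald. The diameter of sparse random graphs. *Combinatorics, Probability and Computing*, 19:835–926, 2010.

Mikkel Thorup and Uri Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1):1–24, 2005.

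## A PROOF OF THEOREM 3.2

Define a tolerance $t$, a radius $a$ and a number of seeds $M$ by
$$t=\min\Big\{\frac14\log_\lambda\frac{R}{n^{1-\varepsilon}},\ \frac{\varepsilon L}3\Big\},\qquad a=\lfloor\varepsilon L-3t\rfloor\ge0,\qquad M=\lceil n\lambda^{t/8-a}\rceil.$$
Then $t\to\infty$ and $t\le L/2$. Since $M=O(n^{1-\varepsilon}\lambda^{25t/8})$ and $R\ge n^{1-\varepsilon}\lambda^{4t}$, we have $M\le R$ for large $n$. We use only $s_1,\dots,s_M$, and bound the unconditional probabilities of three bad events.

**(i) The pair $(u_1,u_2)$ is $t$-atypical.** By Proposition 3.4, this has probability $O(\lambda^{-t/2})$.

**(ii) The set $\partial N_a(u_1)$ is nonempty but contains none of $s_1,\dots,s_M$.** The seeds miss a given set of $z$ nodes with probability $(1-z/n)^M\le e^{-zM/n}$. By (4) with $m=n/M$, this event has probability at most
$$\frac n{M\lambda^a}+O\Big(\frac{\lambda^a}n\Big)\le\lambda^{-t/8}+O(\lambda^{-3t}).$$

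**(iii) For some $j\le M$, we have $u_1\in N_a(s_j)$ and $(s_j,u_2)$ is $t$-atypical.** Given $G$, $s_j$ and $u_2$, the node $u_1$ lies in $N_a(s_j)$ with probability $|N_a(s_j)|/n$. Also, $(s_j,u_2)$ is a uniform pair independent of $G$, so Proposition 3.4 applies to it. By the union bound, Cauchy–Schwarz and (3), this event has probability at most
$$\frac Mn\,\mathbb E\big[|N_a(s_1)|;\ (s_1,u_2)\text{ is }t\text{-atypical}\big]\le\frac Mn\cdot O(\lambda^a)\cdot O(\lambda^{-t/4})=O(\lambda^{-t/8}).$$

Suppose that $u_1\leftrightarrow u_2$ and that none of these events occurs. As (i) fails, $d(u_1,u_2)\ge L-t\ge a$, so $\partial N_a(u_1)$ is nonempty. As (ii) fails, it contains a seed $s_j$ with $j\le M$, and this seed is connected to $u_2$. As (i) and (iii) fail, both $d(u_1,u_2)$ and $d(s_j,u_2)$ are within $t$ of $L$. By (1), each of $\hat d(u_1,u_2)$ and $\tilde d(u_1,u_2)$ therefore differs from $d(u_1,u_2)$ by at most
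$$a+2t\le\varepsilon L-t\le\varepsilon(L-t)\le\varepsilon\,d(u_1,u_2).$$

Thus the probability that $u_1\leftrightarrow u_2$ and (2) fails is
$$O(\lambda^{-t/8})=O\big((n^{1-\varepsilon}/R)^{1/32}+n^{-\varepsilon/24}\big).$$
By Theorem 3.1, dividing by $\mathbb P(u_1\leftrightarrow u_2)$ changes only the constant. $\square$

## B PROOF OF LEMMA 3.3

Write $Z_k=|\partial N_k(u)|$ and $B_k=|N_k(u)|$, and let $\mathcal F_k$ be generated by $N_0(u),\dots,N_k(u)$. Breadth-first search finds these sets without testing any pair between $\partial N_k(u)$ and $V\setminus N_k(u)$. Hence, given $\mathcal F_k$,
$$Z_{k+1}\sim\mathrm{Bin}(n-B_k,\,q_k),\qquad q_k=1-(1-p)^{Z_k}\le pZ_k.\tag{5}$$

**Proof of (3).** The mean and the variance in (5) are at most $\lambda Z_k$. Thus $\mathbb E[Z_k]\le\lambda^k$ and $\mathbb E[Z_{k+1}^2]\le\lambda^2\mathbb E[Z_k^2]+\lambda^{k+1}$. By induction,
$$\lambda^{-2k}\,\mathbb E[Z_k^2]\le\sum_{j=0}^k\lambda^{-j}=O(1).$$
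Minkowski's inequality applied to $B_k=Z_0+\dots+Z_k$ gives (3).

**Proof of (4).** For $m>0$, define
$$\varphi_k(m)=\mathbb E\big[e^{-Z_k/m}\big],\qquad g(m)=\frac1{\lambda(1-e^{-1/m})}.$$
Put $y=1-e^{-1/m}\in(0,1)$ and $\beta=B_k/n$. We claim that, uniformly in $m$,
$$\mathbb E\big[e^{-Z_{k+1}/m}\mid\mathcal F_k\big]=(1-q_ky)^{n(1-\beta)}=e^{-Z_k/g(m)}+O(\beta).\tag{6}$$
The first equality follows from (5). In the second, both quantities being compared lie in $[0,1]$, so we may assume that $\beta$ is below a small constant depending on $\lambda$. Since $pZ_k\le\lambda\beta$, we then have
$$q_k=pZ_k(1+O(\beta)),\qquad-\log(1-q_ky)=q_ky\,(1+O(\beta)).$$
The middle expression in (6) is therefore $e^{-x(1+\delta)}$, where $x=\lambda yZ_k=Z_k/g(m)$, $\delta=O(\beta)$ and $|\delta|\le1/2$. By the mean value theorem, it differs from $e^{-x}$ by at most $|\delta|\,xe^{-x/2}\le|\delta|$. This proves (6).

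Taking expectations gives $\varphi_{k+1}(m)=\varphi_k(g(m))+O(\lambda^k/n)$. The errors are uniform in $m$ and form a geometric series. Writing $g^{\circ k}$ for the $k$-th iterate of $g$, we obtain
$$\varphi_k(m)=\varphi_0\big(g^{\circ k}(m)\big)+O(\lambda^k/n)\qquad\text{uniformly in }m>0.\tag{7}$$
Since $\varphi_0(m)=e^{-1/m}$ and $\sinh x\ge x$ for $x\ge0$,
$$0<\varphi_0'(m)=\frac{e^{-1/m}}{m^2}\le1,\qquad 0<g'(m)=\frac1{\lambda\big(2m\sinh\frac1{2m}\big)^2}\le\frac1\lambda.$$
So $\varphi_0\circ g^{\circ k}$ is $\lambda^{-k}$-Lipschitz on $(0,\infty)$. For $0<m'<m$, (7) now yields
$$\varphi_k(m)-\varphi_k(m')\le m\lambda^{-k}+O(\lambda^k/n).$$
As $m'\downarrow0$, we have $\varphi_k(m')\to\mathbb P(Z_k=0)$, and (4) follows. $\square$

## C PROOF OF PROPOSITION 3.4

**Short distances.** Since $u_2$ is uniform, (3) gives
$$\mathbb P\big(d(u_1,u_2)\le L-t\big)=\frac1n\,\mathbb E\big[|N_{\lfloor L-t\rfloor}(u_1)|\big]=O(\lambda^{-t}).$$

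**Long distances.** Let $k=\lfloor(L+t-1)/2\rfloor$, so that $2k+1\le L+t$ and $\lambda^k=\Theta(\sqrt n\,\lambda^{t/2})$. Reveal $u_1,u_2$, run $k$ steps of breadth-first search from each, and put $X_i=|\partial N_k(u_i)|$. The searches test only pairs with an endpoint at distance less than $k$ from $u_1$ or $u_2$. So if $N_k(u_1)$ and $N_k(u_2)$ are disjoint, all $X_1X_2$ pairs between the two boundaries are untested.

If $L+t<d(u_1,u_2)<\infty$, then the two neighborhoods are disjoint, both boundaries are nonempty, and none of those pairs is an edge. Therefore
$$\mathbb P\big(L+t<d(u_1,u_2)<\infty\big)\le\mathbb E\big[(1-p)^{X_1X_2};\ X_1>0,\ X_2>0\big].\tag{8}$$
Let $z=\min\{X_1,X_2\}/\sqrt n$. Since $p\ge1/n$ and $z^2\ge z-1$,
$$(1-p)^{X_1X_2}\le e^{-z^2}\le e^{1-z}\le e\,\big(e^{-X_1/\sqrt n}+e^{-X_2/\sqrt n}\big).$$
Applying (4) with $m=\sqrt n$ to each term bounds (8) by
$$O\Big(\frac{\sqrt n}{\lambda^k}+\frac{\lambda^k}n\Big)=O\Big(\lambda^{-t/2}+\frac{\lambda^{t/2}}{\sqrt n}\Big)=O(\lambda^{-t/2}),$$
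where the last step uses $\lambda^t\le\sqrt n$. Adding the bounds for short and long distances completes the proof. $\square$
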